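# A Short Proof of the Fast Convergence of Incremental PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The updates of Krasulina and Oja estimate the top eigenvector of a covariance matrix from a stream of samples in $\mathbb R^d$. Balsubramani, Dasgupta and Freund proved that both converge at rate $O(1/n)$ from a random start, using a sequence of epochs and martingale large deviation bounds. We derive their theorem from one scalar recurrence, which gives both the failure probability and the rate. The proof treats the two updates together and uses no epochs or concentration inequalities. It keeps the leading constant and reduces the required starting time from quadratic to linear in $d$.

## 1 Introduction

Incremental principal component analysis keeps a single vector in memory and revises it as samples $X_n\in\mathbb R^d$ arrive. The aim is to approach the top unit eigenvector $v^*$ of their covariance matrix $A$. The classical rules of Krasulina [7] and Oja [10], with step sizes $\gamma_n$, are

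$$V_n=V_{n-1}+\gamma_n\Big(X_nX_n^T-\frac{(X_n\cdot V_{n-1})^2}{\|V_{n-1}\|^2}I_d\Big)V_{n-1},\tag{Krasulina}$$

$$V_n=\frac{V_{n-1}+\gamma_nX_nX_n^TV_{n-1}}{\|V_{n-1}+\gamma_nX_nX_n^TV_{n-1}\|}.\tag{Oja}$$

The error at time $n$ is the squared sine of the angle between $V_n$ and $v^*$:

$$\Psi_n=1-\frac{(V_n\cdot v^*)^2}{\|V_n\|^2}.$$

Balsubramani, Dasgupta and Freund [2] showed that, outside an event of small probability, $\Psi_n$ has mean $O(1/n)$. We give a short, self-contained proof.

### 1.1 The algorithm

The procedure is the one studied in [2].

1. Fix an integer starting time $n_o$, and draw $V_{n_o}$ uniformly from the unit sphere, independently of the data.
2. For each $n>n_o$, apply the chosen update to $V_{n-1}$ and $X_n$.

### 1.2 The choice of potential

Let $\Delta=\lambda_1-\lambda_2$ be the gap between the two largest eigenvalues of $A$. To first order, a step lowers $\Psi$ by at least $2\gamma_n\Delta\Psi(1-\Psi)$ on average. At a random start the factor $1-\Psi$ is about $1/d$, and the epochs of [2] serve to double it repeatedly.

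A logistic drift becomes linear when it is written in terms of odds. We therefore work with the squared tangent

$$T_n=\frac{\Psi_n}{1-\Psi_n}=\frac{\|V_n\|^2}{(V_n\cdot v^*)^2}-1\in[0,\infty].$$

Below a large threshold $L$, this potential contracts at a uniform rate, up to a small additive term. We discard a run when it reaches $L$. Each discarded run removes $L$ units of potential, and the total supply of potential is limited, so few runs are discarded.

### 1.3 Nested sample spaces

Let $(\Omega,P)$ be the underlying probability space and let $\mathcal F_n=\sigma(V_{n_o},X_{n_o+1},\dots,X_n)$. Given $0<\delta<1$, put

$$L=\frac{100d}{\delta^2},\qquad \Omega_n'=\{T_\ell<L\text{ for all }n_o\le \ell<n\}.$$

Then $\Omega=\Omega'_{n_o}\supset\Omega'_{n_o+1}\supset\cdots$, and $\Omega_n'\in\mathcal F_{n-1}$ for $n>n_o$. We write $\mathbb E_n$ for expectation conditional on $\Omega_n'$.

### 1.4 Main result

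The assumptions are those of [2].

- **(A1)** The samples are i.i.d., with $\mathbb EX_n=0$ and $\mathbb EX_nX_n^T=A$.
- **(A2)** They are bounded: $\|X_n\|^2\le B$.
- **(A3)** The gap $\Delta$ is positive.
- **(A4)** The steps are $\gamma_n=c/n$, where $c=c_o/(2\Delta)$.

**Theorem 1.1.** *Let $0<\delta<1$, $c_o>2$ and $n_o\ge 600B^2c^2d/\delta^2$. For either update and every $n\ge n_o$, we have $P(\Omega_n')\ge1-\delta/4$ and*

$$\mathbb E_n[\Psi_n]\le\frac{c^2B^2}{2(c_o-2)}\cdot\frac1{n+1}+\frac{27d}{\delta}\Big(\frac{n_o+1}{n+1}\Big)^{c_o-1}.$$

Theorem 1.1 of [2] asserts that there are nested sets with $P(\Omega_n')\ge1-\delta$ and

$$\mathbb E_n[\Psi_n]\le\frac{c^2B^2e^{c_o/n_o}}{2(c_o-2)}\cdot\frac1{n+1}+A_1\Big(\frac d{\delta^2}\Big)^a\Big(\frac{n_o+1}{n+1}\Big)^{c_o/2}\tag{1}$$

for Krasulina's update, and the same up to constants for Oja's. Our bound implies (1) for both updates, with $A_1=27$ and any $1<a<4$.

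The starting time needs one comment. The proof in [2] requires $n_o\ge(A_oB^2c^2d^2/\delta^4)\ln(4/\delta)$ for an absolute constant $A_o$. With $A_o=600$, this implies our hypothesis for every $0<\delta<1$.

The statement in [2] prints $\ln(1/\delta)$ in place of $\ln(4/\delta)$. That version also follows on any range $0<\delta\le\delta_0<1$, with $A_o=600/\ln(1/\delta_0)$. It cannot hold uniformly as $\delta\to1$, where the logarithm vanishes. Appendix D.2 gives a counterexample.

A remark in [2] gives the rate $O(n^{-c_o/2})$ for $c_o<2$. Appendix D.1 recovers this too, and shows that $c_o>1$ already suffices for $O(1/n)$.

### 1.5 Related work

For Oja's update, Jain et al. [6] avoid epochs by studying the product of the independent matrices $I_d+\gamma_nX_nX_n^T$. Gu et al. [4] give a simpler, gap-free analysis from the same viewpoint. These results depend on $d$ more mildly than ours, but their error bounds carry a factor polynomial in $1/\delta$, which the leading term of (1) does not. They also rely on a linearity that Krasulina's update lacks.

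For Krasulina's update, the proofs of (1) that we know use epochs, as in [2] and the distributed extension by Raja and Bajwa [13]. Tang [14] proves local convergence for low-rank data. Pham, Rinaldo and Sarkar [12] obtain time-uniform bounds for both updates from a general theorem about processes with small initial error.

The tangent is a standard potential for the power method, and is used for Oja's update in [1, 5, 9]. The closest work is that of Huang, Niles-Weed and Ward [5]. They derive a recurrence for the tangent on nested good events, and control failure by high moments and a union bound, in two phases. De Sa, Olukotun and Ré [3] analyze Oja's update with a constant step. They bound its failure probability by optional stopping, and use a second process for the rate. Bounding an exit probability by a stopped Lyapunov function is a classical idea; see Kushner [8].

The elementary facts about the update direction $\xi$ in Appendix A are adapted from [2], and the second-order agreement of the two updates was noted in [11]. We prove everything we use. Our contribution is to show that the mean of the squared tangent, capped at one level, yields the entire theorem.

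## 2 Outline of proof

There are three steps, proved in Appendices A–C. Throughout, we write

$$b=\tfrac38c^2B^2.$$

The hypothesis on the starting time is $n_o\ge6c^2B^2L$. The three lemmas hold under this hypothesis for every $c_o>0$.

### 2.1 Per-step change in the tangent

Below the threshold, the potential satisfies a linear drift inequality.

**Lemma 2.1.** *For either update and $n>n_o$, on the event $T_{n-1}<L$,*

$$\mathbb E[T_n\mid\mathcal F_{n-1}]\le\rho_nT_{n-1}+\frac b{n^2},\qquad\text{where }\rho_n=1-\frac{c_o}n+\frac{n_o}{n^2}.$$

### 2.2 The initial potential

Although $T_{n_o}$ has infinite mean, its capped mean is a small fraction of $L$.

**Lemma 2.2.** $\mathbb E\min(T_{n_o},L)\le2\sqrt{dL}=20d/\delta=\delta L/5$.

### 2.3 A single recurrence

Define the remaining potential and the probability lost at step $n$ by

$$u_n=\mathbb E\big[\min(T_n,L)\,\mathbf 1_{\Omega_n'}\big],\qquad p_n=P(\Omega'_{n-1}\setminus\Omega_n').$$

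**Lemma 2.3.** *For $n>n_o$, we have $u_{n-1}\ge Lp_n$ and*

$$u_n\le\rho_n\,(u_{n-1}-Lp_n)+\frac b{n^2}.\tag{2}$$

Both parts of Theorem 1.1 come from (2). Dropping the contraction factor and summing bounds the failure probability. Dropping $Lp_n$ and iterating bounds the error.

## 3 Open problems

For Oja's update, the starting time can be taken independent of $d$ [6]. Is there an equally short proof of such a bound that covers Krasulina's update? One can also ask how long either method needs to recover from an early start, since Appendix D.2 shows that the first steps can shrink the correlation with $v^*$ drastically.

## A Per-step change in the tangent

### A.1 Proof of Lemma 2.1

Condition on $\mathcal F_{n-1}$, and write $V,T,X,\gamma$ for $V_{n-1},T_{n-1},X_n,\gamma_n$. Set $\beta=\gamma^2B^2/4$. The hypothesis on $n_o$ gives

$$24\beta L\le n_o/n^2\le1.\tag{3}$$

Rescaling $V$ only rescales $V_n$. We may therefore assume that $V\cdot v^*=1$, so that $\|V\|^2=1+T$. Put

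$$s=\frac{(X\cdot V)^2}{\|V\|^2}\in[0,B],\qquad \xi=(X\cdot V)X-sV.$$

Krasulina's update is $V+\gamma\xi$, and Oja's is a multiple of $(1+\gamma s)V+\gamma\xi$. In both cases $V_n$ is a nonzero multiple of $V+g\xi$, where $0<g\le\gamma$ and $\gamma-g\le\gamma^2B$.

Direct expansion gives $\xi\cdot V=0$ and

$$\|\xi\|^2=s(\|X\|^2-s)\|V\|^2\le\tfrac14B^2(1+T).$$

The component of $v^*$ orthogonal to $V$ has squared length $T/(1+T)$, so $|\xi\cdot v^*|\le B\sqrt T/2$. Also,

$$\mathbb E[\xi\cdot v^*]=\lambda_1-\frac{V^TAV}{1+T}\ge\lambda_1-\frac{\lambda_1+\lambda_2T}{1+T}=\frac{\Delta T}{1+T}.$$

Hence $\eta=g\,(\xi\cdot v^*)$ satisfies

$$\eta^2\le\beta T\le\frac14,\qquad \mathbb E\eta\ge\frac{\gamma\Delta T}{1+T}-2\beta\sqrt T.$$

For $\eta\ge-1/2$ we have $(1+\eta)^2(1-2\eta+8\eta^2)=1+\eta^2(1+2\eta)(5+4\eta)\ge1$. Therefore

$$1+T_n=\frac{\|V\|^2+g^2\|\xi\|^2}{(1+\eta)^2}\le(1+T)(1+\beta)(1-2\eta+8\eta^2).$$

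Now take expectations. Since $\beta\le1/8$ by (3), we have $(1+\beta)(4\sqrt T+8T)\le5\sqrt T+9T\le\frac12+22T$, and so

$$\begin{aligned}
1+\mathbb ET_n&\le(1+T)(1+\beta)\Big(1-\frac{2\gamma\Delta T}{1+T}+\beta\big(4\sqrt T+8T\big)\Big)\\
&\le1+T-2\gamma\Delta T+\beta(1+T)\big(\tfrac32+22T\big)\\
&\le1+(1-2\gamma\Delta+24\beta L)\,T+\tfrac32\beta.
\end{aligned}$$

The last line uses $T<L$ and $L\ge12$. The lemma follows from (3), $2\gamma\Delta=c_o/n$ and $\frac32\beta=b/n^2$. ∎

## B The initial potential

### B.1 Proof of Lemma 2.2

Represent $V_{n_o}$ as a normalized standard Gaussian vector. Then $T_{n_o}=W^2/Z^2$, where $Z$ is standard normal and $W\ge0$ is independent of $Z$, with $\mathbb EW^2=d-1$. The density of $Z$ is below $1/2$, so

$$P(T_{n_o}>t)=P\big(|Z|<W/\sqrt t\big)\le \mathbb EW/\sqrt t\le\sqrt{d/t}.$$

Integrate over $0<t<L$. ∎

## C A single recurrence

### C.1 Proof of Lemma 2.3

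Splitting $\Omega'_{n-1}$ according to whether $T_{n-1}<L$ gives

$$u_{n-1}-Lp_n=\mathbb E[T_{n-1}\mathbf 1_{\Omega_n'}]\ge0.$$

Now integrate Lemma 2.1 over $\Omega_n'\in\mathcal F_{n-1}$, and use $u_n\le\mathbb E[T_n\mathbf 1_{\Omega_n'}]$. ∎

### C.2 Proof of Theorem 1.1

Let $\alpha=c_o-1>1$. Since $\Delta\le B$, we have $n_o\ge4c^2B^2\ge c_o^2>c_o$. Thus $0\le\rho_n\le1-\alpha/n$ for $n>n_o$.

*The probability.* Replace $\rho_n$ by $1$ in (2) and sum. Using $u_n\ge0$ and Lemma 2.2,

$$L\big(1-P(\Omega_n')\big)=L\sum_{\ell=n_o+1}^np_\ell\le u_{n_o}+\frac b{n_o}\le\frac{\delta L}5+1\le\frac{\delta L}4.$$

*The rate.* Let $K=b/(\alpha-1)$. Then

$$\Big(1-\frac\alpha n\Big)\frac Kn+\frac b{n^2}=\frac{K(n-1)}{n^2}\le\frac K{n+1}.$$

Dropping $Lp_n$ from (2) therefore gives

$$u_n-\frac K{n+1}\le\Big(1-\frac\alpha n\Big)\Big(u_{n-1}-\frac Kn\Big).$$

Since $0\le1-\alpha/n\le e^{-\alpha/n}\le(n/(n+1))^\alpha$, iteration yields

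$$u_n\le\frac K{n+1}+\frac{20d}\delta\Big(\frac{n_o+1}{n+1}\Big)^\alpha.$$

Finally, $\Psi_n\le\min(T_n,L)$ and $P(\Omega_n')\ge3/4$, so $\mathbb E_n[\Psi_n]\le\frac43u_n$. As $\frac43K=c^2B^2/(2(c_o-2))$, the theorem follows. ∎

## D The range of the parameters

The proof of Theorem 1.1 does not use this appendix.

### D.1 Smaller learning rates

Let $c_o>0$ be arbitrary, and keep the same hypothesis on $n_o$ and the same sets $\Omega_n'$. The products $\pi_n=\prod_{\ell=n_o+1}^n(1+n_o/\ell^2)$ lie in $[1,e]$, so (2) gives

$$\frac{u_n}{\pi_n}\le\frac{u_{n-1}}{\pi_{n-1}}-\frac{Lp_n}e+\frac b{n^2}.$$

Summing as before shows that $P(\Omega_n')\ge1-e\delta/4\ge\max(1-\delta,\frac14)$. In particular, $\mathbb E_n[\Psi_n]\le4u_n$.

For any $0<\alpha<c_o$, we have $0\le\rho_n\le1-\alpha/n$ for all large $n$. If $c_o>1$, choose $\alpha>1$. The iteration in C.2, begun at a later time, then gives $u_n=O(1/n)$. If $c_o\le1$, then for large $n$,

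$$(n+1)^\alpha u_n\le n^\alpha u_{n-1}+b(n+1)^\alpha/n^2.$$

The last term is summable, so $u_n=O(n^{-\alpha})$. In particular, $\mathbb E_n[\Psi_n]=O(n^{-c_o/2})$ whenever $c_o\le2$.

### D.2 Failure probabilities near one

We show that no absolute constants make (1) valid for all $0<\delta<1$ under the hypothesis $n_o\ge(A_oB^2c^2d^2/\delta^4)\ln(1/\delta)$. For a large integer $k$, take

$$d=17,\qquad c=k^2,\qquad n_o=k^3,\qquad N=k^6,\qquad\delta=1-k^{-2},\qquad\mu=\frac1{16}+\frac4c.$$

With probability $1/2$, let $X=\pm\sqrt\mu\,e_1$ with a uniform sign. Otherwise let $X$ be uniform on the unit sphere of $e_1^\perp$. Then $B=1$, $v^*=e_1$, $\Delta=2/c$ and $c_o=4$. The required starting time is $O(k^2)$, so the hypothesis holds for large $k$.

Write $\gamma=\gamma_n\le1/k$. Under either update, $V_n$ is a multiple of $(I_d+hXX^T)V_{n-1}$ with $\gamma\le h\le\gamma/(1-\gamma\|X\|^2)$. Consider $R_n=T_n^{-1/2}$. A sample of the first kind multiplies $R_{n-1}$ by at most

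$$(1-\gamma\mu)^{-1}=1+\gamma\mu+\gamma^2\mu^2+O(\gamma^3).$$

A sample of the second kind multiplies it by at most

$$\big(1+(2\gamma+\gamma^2)q\big)^{-1/2}=1-\gamma q+\tfrac12\gamma^2(3q^2-q)+O(\gamma^3).$$

Here $q$ is the squared cosine between $X$ and the projection of $V_{n-1}$ onto $e_1^\perp$. On the sphere in $\mathbb R^{16}$, we have $\mathbb Eq=1/16$ and $\mathbb Eq^2=1/96$. For large $k$, the mean multiplier is thus at most

$$1+\frac2n+\frac{\gamma^2}2\Big(\mu^2-\frac1{64}\Big)+O(\gamma^3)\le\exp\Big(\frac2n-\frac{\gamma^2}{200}\Big).$$

The representation in Appendix B gives $\mathbb ER_{n_o}^2=1/14$. Also, $\sum_{n_o<n\le N}\gamma_n^2\ge k/2$ for large $k$. Hence $\mathbb ER_N\le k^6e^{-k/400}$.

Now $1-\Psi_N=R_N^2/(1+R_N^2)\le R_N$. On any event of probability at least $1-\delta=k^{-2}$, the conditional mean of $\Psi_N$ is therefore at least $1-k^8e^{-k/400}$, which tends to $1$. The right side of (1) at $n=N$ is $O(k^{-2})$, so (1) fails for large $k$. ∎
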